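\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\lam}{\overline{\lambda}}
\newcommand{\Gini}{\operatorname{Gini}}

\title{Peer Effects and Inequality on Sparse and Clustered Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}\textbf{Abstract}\end{center}

When outcomes are given by Katz-Bonacich centrality, do stronger peer effects make them more unequal? Existing Lorenz rankings concern models in which each agent's centrality is essentially nonrandom. We prove that the entire Lorenz curve weakly falls with the peer effect in two families where centralities stay random. The first consists of finite communities with exchangeable and affiliated links, including exponential random graphs that reward triangles. There the ranking is exact and holds whenever centrality is defined on every realization. The second consists of large bounded-degree networks of overlapping cliques with affiliated degrees and mixing. There the limiting Gini coefficient grows at least in proportion to the peer effect, as long as centrality is defined. In both families, shifting weight from society-wide weak ties to local ties raises the inequality of Katz-Bonacich and eigenvector centrality, under explicit stability conditions. We also mark the limits of these rankings: rewiring sparse ties at fixed degrees can make Lorenz curves cross, and on arbitrary weighted networks the variance of shares is the only smooth additive index that never falls with the peer effect.

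\section{Introduction}

Peer effects multiply the value of a good network position. In the standard linear model of complementarities, an agent's equilibrium effort is her Katz-Bonacich centrality \citep{BCZ06}, and this measure has been used to explain achievement in schools \citep{CPZ09}. Strengthening peer effects raises every agent's outcome. It is less clear what happens to shares. A well-connected agent gains a great deal from her friends, but a poorly connected agent who happens to know her may gain more in proportion.

\citet{Dasaratha20} gives a sharp answer for large dense block models with one link probability within groups and another between groups. He shows that centralities concentrate around those of the expected network, and deduces that homophily lowers the Lorenz curves of Katz-Bonacich and eigenvector centrality. That expected network is a union of cliques plus a constant matrix. As we explain in Section~\ref{homophily}, raising homophily in it amounts to raising the peer effect on the cliques.

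This approach needs independent links and degrees that grow with the population. If a student has five friends, her centrality depends on who they are, on whom they know, and on whether they know each other. These accidents do not average out. They are part of the inequality we want to measure, and the expected network omits them. Nor can one hope for a ranking on every realized network: a simple example in Section~\ref{main} has a Gini coefficient that falls when peer effects grow.

We show that the Lorenz ranking holds without any concentration. The main assumption is affiliation, the notion of positive dependence familiar from auction theory.

Theorem~\ref{thm1} concerns communities of any finite size, such as classrooms or villages. If the members are ex ante identical and the links are affiliated, then a stronger peer effect weakly lowers the Lorenz curve at every point. It also weakly raises the share of every class of agents defined by being well connected. Links may be sparse, clustered and strongly dependent. The result involves no asymptotics, and it holds for all peer effects at which centrality exists on every realization.

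Theorem~\ref{thm2} concerns large networks with bounded degrees, built from overlapping cliques. It covers arbitrary bounded distributions of degrees and clique sizes, as well as ordered social groups with affiliated degrees and mixing. Here the conclusion is quantitative. Within the range where centrality exists, doubling the peer effect at least doubles the distance between the Lorenz curve and the diagonal, at every quantile. Moreover, the benefits that agents draw from the network are always at least as unequal as their degrees.

Both proofs start from the fact that centrality counts walks. Sampling an agent in proportion to her centrality is the same as sampling a walk and recording where it begins, and stronger peer effects favor longer walks. So we want to show that a longer walk is good news about the network around its starting point. The obstacle is that walks revisit agents in many incomparable ways. We erase the loops from the walk and use symmetry to put the remaining path in a standard position. The total weight of the erased loops is log-supermodular in the links. As a result the length of the path and the network are \emph{jointly} affiliated, and a correlation inequality gives the ranking.

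We then return to homophily. When weak ties run across the whole society, moving weight from those ties to local ones raises the inequality of both centrality measures, subject to stability conditions. This extends the homophily comparisons of \citet{Dasaratha20} from unions of cliques to both of our families. Rewiring the sparse ties themselves behaves differently. Under the conditions of Proposition~\ref{rewire}, more assortative mixing at fixed degrees raises the total outcome of every top quantile, but the Lorenz curves cross.

The remainder of this section discusses related work. Section~\ref{model} describes the random networks and Section~\ref{measures} the measures of centrality and inequality. Section~\ref{main} states the main theorems, Section~\ref{homophily} treats homophily, and Section~\ref{other} asks what survives on arbitrary networks. Section~\ref{conc} concludes. Proofs and an extension are in the Appendix.

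\subsection{Related Literature}

The closest results are Propositions 1 and 2 of \citet{Dasaratha20}. \citet{Jackson19} shows that the friendship paradox widens gaps between high- and low-degree agents who respond to the expected behavior of their neighbors. In both papers an agent's outcome is essentially a function of her group or degree. \citet{Toth21} give evidence that fragmented social networks accompany rising inequality, and \citet{Jackson25} surveys the area. To our knowledge, no Lorenz comparative static was previously available for realized centralities on sparse undirected random networks or on networks with dependent links.

A second literature finds limits of centralities and equilibria. With growing degrees, these are described by graphons \citep{APSS20,PO23,BCH26}. With bounded average degree, they are described by local limits \citep{GHL20,NT26}. Our Lemma~\ref{limit} is a standard argument of the latter kind, applied to a typed version of the affiliation networks of \citet{NSW01}. The limiting distributions generally have no closed form, and our contribution is to rank them.

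We borrow several tools. The correlation inequality is due to \citet{FKG71}; see \citet{KR80} and \citet{MW82} on affiliation. Loop erasure is classical \citep[Chapter 9]{LL10}, and singling out one path in a random tree follows \citet{LPP95}. \citet{CY06} use the FKG inequality to order normalized partition functions of directed polymers by temperature, and \citet{HPRY11} study many families that increase in the convex order. Directed polymers have a fixed length and never revisit a space-time site. The new step here is to place the length of the loop-erased path in the same lattice as the network. The first part of Proposition~\ref{rewire} adapts supermodular comparisons for Markov chains and trees \citep{HP00,AR24}.

\section{Model}\label{model}

\subsection{Notation}

A network is a finite symmetric matrix $A$ of nonnegative weights, with self-links allowed. Its largest eigenvalue is $\lambda_1(A)$, and the degree of an agent is her row sum.

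For vectors $x$ and $y$, let $x\vee y$ and $x\wedge y$ be the coordinatewise maximum and minimum. A function $f$ is \emph{supermodular} if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$. A nonnegative function is \emph{log-supermodular} if
$$f(x\vee y)f(x\wedge y)\ge f(x)f(y).$$
A random vector with finitely many values is \emph{affiliated} if its probability mass function is log-supermodular. Nonnegative functions of one coordinate are log-supermodular, as are products of log-supermodular functions. In particular, independent variables are affiliated.

\subsection{Communities}

\begin{defin}\label{community}
An \textbf{affiliated community} has a random size $N$ and a random network $A$ on $\{1,\ldots,N\}$ such that:

(i) given $N$, the distribution of $A$ is unchanged by relabeling the agents;

(ii) there is an affiliated vector $\omega$, with $N$ as one coordinate, such that each weight $A_{ij}$ is a product of nonnegative nondecreasing functions of single coordinates of $\omega$. Here $A_{ij}=0$ if $i>N$ or $j>N$.
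\end{defin}

The following are affiliated communities for any bounded distribution of $N$.
\begin{itemize}
\item \emph{Independent links.} The weights are independent and identically distributed, with finitely many values.
\item \emph{Unequal sociability.} Agents draw independent sociabilities $\theta_i\in[0,1]$ from a common finite distribution. Agent $i$ consents to each link independently with probability $\theta_i$, and a link needs the consent of both ends. Here $\omega$ lists $N$, the sociabilities and the consents.
\item \emph{Clustering.} Given $N$, an unweighted graph has probability proportional to
$$\exp\big(\beta_0\cdot\#\text{links}+\beta_1\cdot\#\text{two-link paths}+\beta_2\cdot\#\text{triangles}\big),\qquad \beta_1,\beta_2\ge0.$$
Other connected subgraphs can be added with nonnegative coefficients, because subgraph counts are supermodular. Exponential models of this kind arise from strategic link formation \citep{Mele17}.
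\end{itemize}

A society consists of many independent communities. Its \emph{typical agent} is agent $1$ in a community drawn with probabilities reweighted in proportion to $N$. This reweighting preserves Definition~\ref{community}, and expectations for communities always refer to the reweighted distribution. We let $\lam$ be the largest possible value of $\lambda_1(A)$ and assume $\lam>0$.

\subsection{Large Sparse Networks}

In the second family, agents belong to clubs and are linked to everyone who shares a club with them. Each agent has a type $a\in\{1,\ldots,m\}$ and a number of memberships $D\in\{0,\ldots,\overline D\}$. Let $q$ be a distribution of $(a,D)$ with $\sum_D Dq(a,D)>0$ for each $a$.

A club has $R\in\{2,\ldots,\overline R\}$ seats, each reserved for a type. Let $\kappa$ be a distribution of $(R,a_1,\ldots,a_{\overline R})$ that is symmetric in $a_1,\ldots,a_{\overline R}$. The types of the seats are $a_1,\ldots,a_R$, and the remaining coordinates are unused.

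\begin{defin}\label{club}
For each $n$, take $n$ agents and a list of clubs with as many seats as memberships of each type. Suppose the frequencies of agents and clubs converge to those given by $q$ and $\kappa$. The \textbf{club network} $A(n)$ is the unweighted graph obtained by matching memberships to seats of the same type uniformly at random. It is \textbf{affiliated} if $q$ and $\kappa$ are log-supermodular.
\end{defin}

With one type, every club network is affiliated. This includes the configuration model with any bounded degree distribution ($R=2$) and disjoint cliques of different sizes ($D=1$).

With several types, affiliation of $q$ says that higher types have more memberships in the likelihood ratio order. Affiliation of $\kappa$ is a form of homophily. When $R=2$ we write $\kappa(a,b)$ for the mixing matrix. For two types the condition is $\kappa(1,1)\kappa(2,2)\ge\kappa(1,2)^2$, so every degree of homophily is allowed. For more types it allows complete segregation and distance decay $\kappa(a,b)=w_aw_be^{-\eta|a-b|}$ with $\eta\ge0$. It does not allow a uniform partial bias toward one's own type when there are three or more types.

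For club networks, $\lam$ denotes any constant such that $\lambda_1(A(n))\le\lam$ with probability approaching one. The maximum degree is one choice, and our results hold for every valid choice.

\section{Centrality and Inequality Measures}\label{measures}

For a peer effect $0<\phi<1/\lambda_1(A)$, the vector of \textbf{Katz-Bonacich centralities} is
$$\bc(A,\phi)=(I-\phi A)^{-1}\one=\sum_{k\ge0}\phi^kA^k\one.$$
Give a walk the weight $\phi A_{ij}$ for each step from $i$ to $j$, multiplied over its steps. Then $c_i(A,\phi)$ is the total weight of the walks starting at $i$. The vector $\bc$ is also the equilibrium of the game with best responses $e_i=1+\phi\sum_jA_{ij}e_j$. \textbf{Eigenvector centrality} $\bv(A)$ is a nonnegative eigenvector for $\lambda_1(A)$.

The \textbf{Lorenz curve} $L_X(u)$ of a nonnegative random variable $X$ with finite positive mean is the share of the total held by the poorest fraction $u$. Equivalently,
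\begin{equation}\label{lorenz}
1-L_X(u)=\max\left\{\frac{\E[FX]}{\E[X]}:\ 0\le F\le1,\ \E[F]=1-u\right\},
\end{equation}
and a nondecreasing function of $X$ attains the maximum. We say $X$ \textbf{Lorenz dominates} $Y$ if $L_X\ge L_Y$. The Gini, Theil and Atkinson indices then all rank $Y$ as weakly more unequal. The Gini coefficient is $\Gini(X)=2\int_0^1(u-L_X(u))\,du$.

For communities, let $C(\phi)$ be the centrality of the typical agent. The next lemma defines $C(\phi)$ for club networks.

\begin{lemma}\label{limit}
For any club network and $0<\phi<1/\lam$, the empirical joint distribution of type, degree and centrality converges in probability to the distribution of a vector $(a,d,C(\phi))$. Average centrality converges to $\E[C(\phi)]<\infty$, and the Lorenz curve of centrality converges uniformly to that of $C(\phi)$.
\end{lemma}

In both families we write $\bar c(\phi)=\E[C(\phi)]$ and $L_\phi=L_{C(\phi)}$.

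\section{Inequality on Random Networks}\label{main}

A \emph{status} is a function $F(N,A)\in[0,1]$ that is nondecreasing in $N$ and in the weights, and is unchanged by relabeling agents other than agent $1$. Examples are the indicators that the typical agent has at least five friends, lies on a triangle, or lives in a large community.

\begin{theorem}\label{thm1}
Consider an affiliated community and peer effects $0<\phi<\phi'<1/\lam$. For every status $F$,
$$\frac{\E[F\,C(\phi)]}{\E[C(\phi)]}\le\frac{\E[F\,C(\phi')]}{\E[C(\phi')]}.$$
In particular, $C(\phi)$ Lorenz dominates $C(\phi')$.
\end{theorem}

So however we define the well-connected class, its share of the total weakly grows with the peer effect. By the law of large numbers, $L_\phi$ is the limiting Lorenz curve of a society with many communities. The range $\phi<1/\lam$ is exactly the range in which centrality is defined throughout such a society.

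For club networks we can also rank the \emph{network benefit} $C(\phi)-1$, which removes the part of the outcome that an isolated agent would obtain.

\begin{theorem}\label{thm2}
Consider an affiliated club network and peer effects $0<\phi<\phi'<1/\lam$.

(i) The degree $d$ Lorenz dominates $C(\phi)-1$, which Lorenz dominates $C(\phi')-1$.

(ii) For every $u\in[0,1]$,
$$u-L_{\phi'}(u)\ \ge\ \frac{\phi'}{\phi}\,\big(u-L_\phi(u)\big).$$
Unless $d$ is constant, $L_{\phi'}(u)<L_\phi(u)$ for all $u\in(0,1)$.

(iii) For every $b$, the share of centrality held by types $a\ge b$ is weakly larger at $\phi'$ than at $\phi$.
\end{theorem}

Part (ii) implies that $\Gini(C(\phi))/\phi$ is nondecreasing. Part (i) gives a bound that requires no data on who is linked to whom:
\begin{equation}\label{ginibound}
\Gini(C(\phi))\ \ge\ \left(1-\frac1{\bar c(\phi)}\right)\Gini(d).
\end{equation}
If peer effects double the average outcome, then the Gini coefficient of outcomes is at least half that of degrees.

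To see how the proofs work, take a walk from agent $1$ in a community and erase its loops. What remains is a path through distinct agents. By symmetry we may take it to be $1,2,\ldots,k+1$, so paths of different lengths are nested. Learning that $k$ is large then reveals extra links. Learning that the erased loops have large weight also favors extra links, and these pieces of news reinforce each other. A higher $\phi$ rewards both long paths and heavy loops. It therefore shifts centrality toward agents whose surroundings are better connected.

\textbf{Extensions: }For a single large community, it is restrictive to ask that centrality exist on every realization. Appendix~\ref{ext} gives a version of Theorem~\ref{thm1}, with an explicit error term, under a bound on $\lambda_1(A)$ that holds only with high probability. In Theorem~\ref{thm2}, some bound on degrees is unavoidable. The largest eigenvalue is at least the square root of the maximum degree, so with unbounded degrees no fixed $\phi$ is admissible.

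\textbf{Counterexample: }The rankings can fail without our assumptions.

\begin{example}\label{star}
Let $A$ consist of a star with nine leaves and a separate ring of $n-10$ agents, so $\lambda_1(A)=3$. The centralities of a ring agent, a leaf and the center are
$$\frac1{1-2\phi},\qquad\frac{1+\phi}{1-9\phi^2},\qquad\frac{1+9\phi}{1-9\phi^2}.$$
These are proportional to $(1,\frac{54}{55},\frac{102}{55})$ at $\phi=\frac18$ and to $(1,1,2)$ at $\phi=\frac17$. As $n$ grows, $n$ times the Gini coefficient tends to $\frac{56}{55}$ in the first case and to $1$ in the second. So for large $n$, the stronger peer effect lowers the Gini coefficient and raises the share of the poorest agents.
\end{example}

This fixed network satisfies part (ii) of Definition~\ref{community}, and its random relabeling satisfies part (i). Neither part alone is therefore enough to rank the Lorenz curves of a society. The same centralities arise in a club network that matches agents of degree one only with agents of degree nine, so Theorem~\ref{thm2} also needs a condition on mixing.

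\section{Homophily and Inequality}\label{homophily}

A society can become more segregated in two ways. Interaction can shift from ties that span the society to local ties, or the local ties can become more assortative.

\subsection{Local and Society-Wide Ties}

Let $A(n)$ be either a growing society of affiliated communities or an affiliated club network. Add weak ties $B(n)$ that disregard this structure. We allow $B(n)$ to be the uniform matrix $J=\one\one^{\top}/n$. We also allow each pair to form a weak tie independently with probability $r(n)$ and weight $1/(nr(n))$, where $nr(n)/\log n\to\infty$. The full network is
$$M(n)=sA(n)+tB(n),\qquad s,t>0.$$
Segregation is greater when $s$ is larger and $t$ is smaller.

\begin{proposition}\label{weak}
The following limits hold uniformly, in probability.

(i) If $s\phi<1/\lam$ and $t\phi\,\bar c(s\phi)<1$, the Lorenz curve of $\bc(M(n),\phi)$ converges to $L_{s\phi}$.

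(ii) If $t\phi^*\bar c(\phi^*)=s$ for some $\phi^*<1/\lam$, the Lorenz curve of $\bv(M(n))$ converges to $L_{\phi^*}$. Such a $\phi^*$ always exists for communities. It exists for club networks whenever $t/s>\lam-\E[d]$.

For either measure, if $s'\ge s$ and $t'\le t$ and both pairs satisfy the relevant condition, the limiting distribution at $(s,t)$ Lorenz dominates the one at $(s',t')$.
\end{proposition}

The reason is that uniform ties deliver the same benefit to everyone. Up to scale, both centralities on $sA+tJ$ are therefore Katz-Bonacich centralities on $A$, and segregation acts as a stronger peer effect. Part (i) also shows that adding weak ties at fixed $s$ leaves Katz-Bonacich shares unchanged in the limit. Weak ties reduce this kind of inequality only when they displace local ties.

The expected network in \citet{Dasaratha20}, with link probabilities $p_s$ within groups and $p_d$ between them, has the form $sA+tJ$. There $s=p_s-p_d$, $t=np_d$, and $A$ is a union of cliques with self-links. A clique of random size is an affiliated community, so Theorem~\ref{thm1} recovers his rankings of expected networks by homophily. Proposition~\ref{weak} lets the groups be small, incomplete, clustered or overlapping.

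\subsection{Rewiring Local Ties}

Now take $R=2$, fix $q$, and compare two mixing matrices $\kappa$ and $\kappa'$. Their marginals agree, because both are determined by $q$. We call $\kappa'$ \emph{more segregated} than $\kappa$ if it gives a weakly higher expectation to every supermodular function of the two types on a link.

In this subsection we need less than affiliation of the mixing. Call $\kappa$ \emph{monotone} if the type at one end of a link is nondecreasing, in the sense of first-order stochastic dominance, in the type at the other end. A leading example has any number of types, with
$$\kappa(a,b)=h\,\pi(a)1\{a=b\}+(1-h)\pi(a)\pi(b).$$
It is monotone and becomes more segregated as $h\in[0,1]$ rises.

\begin{proposition}\label{rewire}
Suppose $R=2$, $q$ is log-supermodular and $\phi<1/\overline D$. Let $\kappa$ and $\kappa'$ be monotone, with $\kappa'$ more segregated, and let $C$ and $C'$ be the limiting centralities.

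(i) $\E[\psi(C')]\ge\E[\psi(C)]$ for every nondecreasing convex $\psi$. Equivalently, the total centrality of every top quantile weakly rises.

(ii) Suppose also that both matrices are strictly positive and that the correlation between the degrees of linked agents is strictly higher under $\kappa'$. Then $L_{C'}(u)<L_C(u)$ for $u\in(0,1)$ near $0$, and $L_{C'}(u)>L_C(u)$ for $u\in(0,1)$ near $1$.
\end{proposition}

The crossing is a consequence of sparsity. Even under random mixing, a few agents are surrounded by the best-connected people for many steps. Segregation can do almost nothing more for them, while it raises the average. Their share falls, and so does the share of the very poorest.

\section{Other Networks}\label{other}

Example~\ref{star} rules out a Lorenz ranking, and even a Gini ranking, for arbitrary networks. Consider instead the additive indices
$$I_\psi(\bc)=\frac1n\sum_{i=1}^n\psi\!\left(\frac{nc_i}{\sum_jc_j}\right),$$
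where $\psi$ is convex and continuously differentiable on $(0,\infty)$. Up to increasing transformations, these include the Theil and Atkinson indices and the coefficient of variation.

\begin{proposition}\label{cv}
The index $I_\psi(\bc(A,\phi))$ is nondecreasing in $\phi\in(0,1/\lambda_1(A))$ for every weighted network $A$ if and only if $\psi$ is a polynomial of degree at most two.
\end{proposition}

Sufficiency is elementary and may well be known. Necessity says that without assumptions on network formation, the variance of shares is the only index in this class that must rise. Under the assumptions of our main theorems, all of them weakly rise together.

\section{Conclusion}\label{conc}

In affiliated communities and affiliated club networks, stronger peer effects lower the whole Lorenz curve of centrality. The ranking includes the inequality created by chance links, and it does not require computing the distribution. It yields a comparison of more and less segregated societies, and the bound~(\ref{ginibound}) can be evaluated from degrees and the average multiplier.

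Two natural cases remain open. In spatial models, paths of a given length are not interchangeable, so they cannot be moved to a standard position. With three or more types and a uniform bias toward one's own type, mixing is monotone but not affiliated. We do not know whether the Lorenz curve is monotone in $\phi$ in either case.

\appendix

\section{Proofs}

Call a function on a lattice \emph{complementary} if it is nonnegative, nondecreasing and supermodular. We use the following standard facts \citep[Section 2.6]{Topkis98}. A nonnegative nondecreasing function of one coordinate is complementary. Sums, products and pointwise limits of complementary functions are complementary. A nondecreasing convex function of a complementary function is nondecreasing and supermodular.

The support of an affiliated vector is closed under $\vee$ and $\wedge$, so it is a finite distributive lattice. The FKG inequality \citep{FKG71} states that two nondecreasing functions have nonnegative covariance under any log-supermodular probability distribution on such a lattice.

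\begin{lemma}\label{key}
Let $\omega$ be affiliated with support $\Omega$. Let $h_0,\ldots,h_K$ be nonnegative, nondecreasing and log-supermodular on $\Omega$. For $k$ in a set $\mathcal K\subseteq\{0,\ldots,K\}$, let
$$W_k=\epsilon_k\,h_0h_1\cdots h_k,\qquad W'_k=\rho_kW_k,$$
where the $\epsilon_k$ are positive constants and $\rho_k(\omega)>0$ is nondecreasing in $k$ and $\omega$. If $\sum_k\E[W_k]>0$, then for every nondecreasing $F$,
$$\frac{\sum_{k}\E[FW_k]}{\sum_{k}\E[W_k]}\le\frac{\sum_{k}\E[FW'_k]}{\sum_{k}\E[W'_k]}.$$
\end{lemma}

\begin{proof}
Let $k\le l$ and $x,y\in\Omega$. Log-supermodularity of $h_0,\ldots,h_k$ and monotonicity of $h_{k+1},\ldots,h_l$ give
\begin{equation}\label{lattice}
W_k(x)W_l(y)\le W_k(x\wedge y)W_l(x\vee y).
\end{equation}
Let $\mu$ be the distribution of $\omega$. By~(\ref{lattice}), the distribution $\nu(k,\omega)\propto\mu(\omega)W_k(\omega)$ is log-supermodular on $\mathcal K\times\Omega$. The FKG inequality gives $\E_\nu[F]\le\E_\nu[F\rho]/\E_\nu[\rho]$, which is the claim.
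\end{proof}

\begin{lemma}\label{loops}
Suppose the weights of a finite network are complementary functions of $\omega$, and $\phi<\phi'<1/\lambda_1$ for every $\omega$. Let $g(\phi)$ be the total weight of the closed walks at a fixed agent, including the walk of length zero. Then $g$ and $\log g$ are power series in $\phi$ with complementary coefficients. Hence $g(\phi)$ is nondecreasing and log-supermodular in $\omega$, and $g(\phi')/g(\phi)$ is nondecreasing in $\omega$ and at least one.
\end{lemma}

\begin{proof}
Let $f(\phi)$ be the total weight of the closed walks of positive length that return to the agent only at their last step. Then $g=\sum_{j\ge0}f^j$. Since $g$ is finite, $f<1$ and $\log g=\sum_{j\ge1}f^j/j$. In both series the coefficient of $\phi^k$ is a polynomial in the weights with nonnegative coefficients, so it is complementary. Thus $\log g(\phi)$ and $\log g(\phi')-\log g(\phi)$ are complementary.
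\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For a set of agents $V$ containing $i$, let $c_i^V$ be the centrality of $i$ in the network restricted to $V$. Let $g_i^V$ be the weight of the closed walks at $i$ within $V$. Splitting a walk at its last visit to $i$ gives
$$c_i^V=g_i^V\Big(1+\phi\sum_{j\in V\setminus\{i\}}A_{ij}\,c_j^{V\setminus\{i\}}\Big).$$
Iterating from $V=\{1,\ldots,N\}$,
\begin{equation}\label{erase}
c_1=\sum_{k\ge0}\ \sum_{i_0,\ldots,i_k}\ \prod_{l=1}^k\phi A_{i_{l-1}i_l}\prod_{l=0}^kg_{i_l}^{V\setminus\{i_0,\ldots,i_{l-1}\}},
\end{equation}
where the inner sum is over sequences of distinct agents with $i_0=1$.

Multiply~(\ref{erase}) by a status $F$ and take expectations given $N$. By Definition~\ref{community}(i), each of the $(N-1)\cdots(N-k)$ sequences with $k$ links contributes the same amount as $1,2,\ldots,k+1$. Write $g_l$ for the weight of the closed walks at $l$ that avoid agents $1,\ldots,l-1$, so that $g_l=1$ if $l>N$. We obtain
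$$\E[F\,C(\phi)]=\sum_{k=0}^{K}\E[F\,h_0\cdots h_k],\qquad h_0=g_1,\quad h_k=\max(N-k,0)\,\phi A_{k,k+1}\,g_{k+1},$$
where $K+1$ is the largest possible size.

By Definition~\ref{community}(ii), each weight is both complementary and log-supermodular. So by Lemma~\ref{loops}, each $h_k$ is nondecreasing and log-supermodular. Replacing $\phi$ by $\phi'$ multiplies $h_0\cdots h_k$ by
$$\rho_k=\left(\frac{\phi'}{\phi}\right)^k\prod_{l=1}^{k+1}\frac{g_l(\phi')}{g_l(\phi)}.$$
Every factor is at least one and nondecreasing in $\omega$, so $\rho_k$ is nondecreasing in $k$ and $\omega$. Lemma~\ref{key} gives the inequality between shares.

Finally, fix $u$ and let $F$ be a nondecreasing function of $C(\phi)$ that attains the maximum in~(\ref{lorenz}). This $F$ is a status, so
$$1-L_\phi(u)=\frac{\E[F\,C(\phi)]}{\E[C(\phi)]}\le\frac{\E[F\,C(\phi')]}{\E[C(\phi')]}\le1-L_{\phi'}(u).\qedhere$$
\end{proof}

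\begin{proof}[Proof of Lemma~\ref{limit}]
Define a random network $T$ with a root $o$ by the following rules, with conditionally independent draws.
\begin{itemize}
\item The root draws $(a,D)$ from $q$ and opens $D$ clubs.
\item A club opened by an agent of type $a$ gives her the first seat. It draws $(R,a_2,\ldots,a_{\overline R})$ with probability proportional to $R\,\kappa(R,a,a_2,\ldots,a_{\overline R})$.
\item Each other seat is filled by a new agent of the specified type $b$. She draws $D$ with probability proportional to $Dq(b,D)$ and opens $D-1$ clubs.
\end{itemize}
Explore $A(n)$ to a fixed distance from two uniformly chosen agents, revealing the matching as needed. This reveals a bounded number of matches. Each type has order $n$ seats, so the probability of meeting an agent or club twice is $O(1/n)$. Otherwise the draws converge to those above. The two neighborhoods therefore converge to those of independent copies of $T$. By Chebyshev's inequality, the frequency of each typed neighborhood converges in probability.

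Let $w_k$ be the number of walks of length $k$ from $o$ in $T$. On the event $\lambda_1(A(n))\le\lam$ we have $\|A(n)^k\one\|_2\le\lam^k\sqrt n$. Hence $\E[w_k^2]\le\lam^{2k}$, and $C(\phi)=\sum_k\phi^kw_k$ converges in $L^2$. The terms with $k>K$ have root mean square at most $(\phi\lam)^{K+1}/(1-\phi\lam)$, both in $A(n)$ and in $T$. The remaining terms depend only on a bounded neighborhood. This proves convergence of the distributions, and convergence of the quantile functions of centrality in $L^2$. Convergence of the means and Lorenz curves follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $T_K$ consist of the agents within distance $K\ge1$ of the root of $T$. Let $C_K(\phi)$ be the root's centrality in $T_K$, and let $G_{oj}$ be the total weight of the walks from $o$ to $j$ in $T_K$. As $K$ grows, $C_K$ increases to $C$ and converges in $L^1$. We first compare peer effects on $T_K$.

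\emph{Step 1: encoding the network.} Fix a template with $K$ generations below the root. Each agent before the last generation has $\overline D$ numbered potential clubs, and each potential club has potential agents in seats $2,\ldots,\overline R$. Draw $(a_j,D_j)$ for every potential agent and $R_e$ for every potential club by the rules defining $T$. Collect these variables in $\omega$.

The mass function of $\omega$ is a product of copies of $q$, copies of $\kappa$ and functions of single coordinates. So $\omega$ is affiliated. Let $\Omega$ be its support.

Put $D_o^*=D_o$, and $D_j^*=D_j-1$ for $j\ne o$. If $e$ is the $l$th potential club of agent $j$, give the link between its distinct seats $r$ and $r'$ the weight
$$1\{l\le D_j^*\}\,1\{\max(r,r')\le R_e\}.$$
These weights are complementary, and the root's component has the distribution of $T_K$. Let $g_j$ be the weight of the closed walks at $j$ that stay among $j$ and her descendants.

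All the series below converge on $\Omega$. Indeed, they count walks among an agent and her descendants, or among the new members of a club and their descendants. Every type holds a positive share of memberships, so each connected network of this kind appears in $T$ with positive probability. It is then a subgraph of $A(n)$ with probability approaching one, and its largest eigenvalue is at most $\lam$.

\emph{Step 2: crossing a club.} Take a potential club $e$ of agent $i$ and treat it as open. Write $g_r$ for the closed-walk weight of the agent in seat $r$, and set $x_r=\phi g_r1\{r\le R_e\}$ for $2\le r\le\overline R$. Let $y_r$ be the total weight of the walks from $i$ to the agent in seat $r$ that never return to $i$. Splitting such a walk at its last step within the club gives
$$y_r=x_r\Big(1+\sum_{r'\ne r}y_{r'}\Big),\qquad\text{so}\qquad y_r=\frac{x_r}{1+x_r}\Big(1-\sum_{r'}\frac{x_{r'}}{1+x_{r'}}\Big)^{-1}.$$
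Let $X$ be the matrix with $X_{rr'}=x_r$ for $r\ne r'$ and zero diagonal. Its spectral radius is below one, because its powers count disjoint sets of walks with finite total weight. The matrix determinant lemma gives
$$\det(I-X)=\prod_r(1+x_r)\Big(1-\sum_r\frac{x_r}{1+x_r}\Big).$$
Define $Y_e=y_2$. Since $R_e\ge2$, we have $x_2=\phi g_2$, and therefore
\begin{equation}\label{cross}
\log Y_e=\log\phi+\log g_2+\sum_{r\ge3}1\{r\le R_e\}\log(1+\phi g_r)+\sum_{l\ge1}\frac{\operatorname{tr}(X^l)}{l}.
\end{equation}

By Lemma~\ref{loops}, $\log g_2$ and the last sum are power series in $\phi$ with complementary coefficients. The term $\log(1+\phi g_r)$ is a nonnegative, nondecreasing and convex function of $\log g_r$, so it is complementary as well. Thus $Y_e$ is nondecreasing and log-supermodular. Moreover,
$$\frac{1+\phi'g_r(\phi')}{1+\phi g_r(\phi)}=1+\frac{\phi g_r(\phi)}{1+\phi g_r(\phi)}\left(\frac{\phi'g_r(\phi')}{\phi g_r(\phi)}-1\right)$$
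is nondecreasing in $\omega$ and at least one. Together with~(\ref{cross}), this shows that
\begin{equation}\label{ratio}
Y_e(\phi')/Y_e(\phi)\text{ is nondecreasing in }\omega\text{ and at least }\phi'/\phi.
\end{equation}

\emph{Step 3: a standard path.} Let $i_0=o$. Let $e_k$ be the first potential club of $i_{k-1}$, and let $i_k$ be the agent in its second seat. Define
$$h_0=g_o,\qquad h_k=D^*_{i_{k-1}}(R_{e_k}-1)\,Y_{e_k}\quad(1\le k\le K).$$
These functions are nonnegative, nondecreasing and log-supermodular. If $i_k$ belongs to $T_K$, splitting walks at their last visits to $i_{k-1},\ldots,i_0$ gives $G_{oi_k}=g_oY_{e_1}\cdots Y_{e_k}$.

Let $F$ be a function of the rooted typed network $T_K$ that does not depend on labels. Write $|j|$ for the distance from $o$ to $j$. We claim that
\begin{equation}\label{spine}
\E\Big[F\sum_{|j|=k}G_{oj}\Big]=\E[F\,h_0\cdots h_k].
\end{equation}
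A potential agent $j$ in generation $k$ has an address made of club numbers $l_1,\ldots,l_k$ and seat numbers $r_1,\ldots,r_k$. At each level $v$ along this address, exchange club $l_v$ with club $1$ and seat $r_v$ with seat $2$, together with their descendants. This preserves the distribution of $\omega$, by the symmetry of $\kappa$. When $j$ belongs to $T_K$, it relabels $T_K$ and sends $j$ to $i_k$. So the contribution of $j$ to the left side of~(\ref{spine}) is
$$\E\Big[F\,G_{oi_k}\prod_{v=1}^k1\{l_v\le D^*_{i_{v-1}},\ r_v\le R_{e_v}\}\Big].$$
Summing over addresses proves the claim.

\emph{Step 4: parts (i) and (iii).} We have $G_{oo}-1=\phi\sum_{|j|=1}G_{oj}$. So by~(\ref{spine}),
$$\E[F\,(C_K(\phi)-1)]=\sum_{k=1}^K\epsilon_k\,\E[F\,h_0\cdots h_k],$$
where $\epsilon_1=1+\phi$ and $\epsilon_k=1$ for $k\ge2$. Replacing $\phi$ by $\phi'$ multiplies $\epsilon_kh_0\cdots h_k$ by
$$\rho_k=\left(\frac{1+\phi'}{1+\phi}\right)^{1\{k=1\}}\frac{g_o(\phi')}{g_o(\phi)}\prod_{v=1}^k\frac{Y_{e_v}(\phi')}{Y_{e_v}(\phi)}.$$
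By Lemma~\ref{loops} and~(\ref{ratio}), this is nondecreasing in $\omega$. It is also nondecreasing in $k$, because $(1+\phi')/(1+\phi)\le\phi'/\phi$.

Apply Lemma~\ref{key} with $\mathcal K=\{1,\ldots,K\}$, taking $F$ to be a nondecreasing function of $C_K(\phi)-1$ that attains the maximum in~(\ref{lorenz}). As in Theorem~\ref{thm1}, $C_K(\phi)-1$ Lorenz dominates $C_K(\phi')-1$. Letting $K\to\infty$ gives the second comparison in (i). The first follows because $(C(\phi_0)-1)/\phi_0\to d$ in $L^1$ as $\phi_0\to0$.

For (iii), apply Lemma~\ref{key} with $\mathcal K=\{0,\ldots,K\}$, all $\epsilon_k=1$ and $F=1\{a_o\ge b\}$, omitting the first factor in $\rho_k$. Then let $K\to\infty$.

\emph{Step 5: part (ii).} The definition of the Lorenz curve gives
\begin{equation}\label{shift}
\frac{u-L_\phi(u)}{\phi}=\frac{1-1/\bar c(\phi)}{\phi}\,\big(u-L_{C(\phi)-1}(u)\big).
\end{equation}
The second factor is nonnegative, and it is nondecreasing in $\phi$ by (i).

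For the first factor, take a network with $n$ agents and at least one link. Let $G=(I-\phi A)^{-1}$ and let $\bar c_n$ be average centrality. Differentiating gives
\begin{equation}\label{deriv}
\phi\,\partial_\phi\bc=G\bc-\bc.
\end{equation}
Since $\one^{\top}G=\bc^{\top}$, we get $\phi\,\partial_\phi\bar c_n=\|\bc\|_2^2/n-\bar c_n\ge\bar c_n(\bar c_n-1)$. This says that $(1-1/\bar c_n)/\phi$ has a nonnegative logarithmic derivative. By Lemma~\ref{limit}, the first factor in~(\ref{shift}) is nondecreasing too, which proves the inequality in (ii).

If $d$ is not constant and $0<u<1$, then $u-L_d(u)>0$. Part (i) and~(\ref{shift}) give $u-L_\phi(u)>0$, and strictness follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{weak}]
In both families, average centrality $\bar c_n$ and the Lorenz curve of $\bc(A(n),\cdot)$ converge. This follows from the law of large numbers for communities and from Lemma~\ref{limit} for club networks. Convergence is uniform on compact subsets of $(0,1/\lam)$, where $\|\partial_\phi\bc\|_2=O(\sqrt n)$. The statements below hold with probability approaching one.

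Suppose first that $B(n)=J$. Under the conditions in (i), the vector
$$\frac{\bc(A(n),s\phi)}{1-t\phi\,\bar c_n(s\phi)}$$
is a positive solution of $\mathbf x=\one+\phi M(n)\mathbf x$. So $\phi\lambda_1(M(n))<1$ and this vector is $\bc(M(n),\phi)$. The conditions also hold for a slightly larger $\phi$, so $\phi\lambda_1(M(n))$ stays bounded away from one.

For (ii), the function $\phi\,\bar c(\phi)$ is continuous and strictly increasing. So there are $\phi_n\to\phi^*$ with $t\phi_n\bar c_n(\phi_n)=s$. The positive vector $\bc=\bc(A(n),\phi_n)$ satisfies
$$M(n)\bc=\frac s{\phi_n}(\bc-\one)+t\,\bar c_n(\phi_n)\one=\frac s{\phi_n}\bc,$$
so it is proportional to $\bv(M(n))$. By interlacing, the second largest eigenvalue of $M(n)$ is at most $s\lam$. The gap between the top two eigenvalues is therefore bounded away from zero.

With random weak ties, $\|B(n)-J\|_2\to0$ in probability. This follows from \citet{CR11}: an independent-link graph with maximum expected degree $\Delta\gg\log n$ differs from its expectation by $O(\sqrt{\Delta\log n})$ in operator norm. Given the margins just established, the resolvent identity and the Davis-Kahan theorem show that each centrality vector changes by $o(\sqrt n)$ in Euclidean norm, on the scale used above. The limiting Lorenz curves are unchanged.

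For communities, $\bar c(\phi)\to\infty$ as $\phi\uparrow1/\lam$, because a network with $\lambda_1=\lam$ has positive probability. So $\phi^*$ exists. For club networks, Step 5 above shows that $(1-1/\bar c(\phi))/\phi$ is at least its limit at zero, which is $\E[d]$. Hence $1/(\phi\,\bar c(\phi))\le1/\phi-\E[d]$, and $\phi^*$ exists if $t/s>\lam-\E[d]$.

Both $s\phi$ and $\phi^*$ are nondecreasing in $s$ and nonincreasing in $t$. Theorems~\ref{thm1} and~\ref{thm2} give the ranking.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rewire}]
(i) Use the template from the proof of Theorem~\ref{thm2}. Since $R=2$, it is a tree whose potential clubs are links. Let $H$ be a function of the rooted graph $T_K$ that is independent of labels and supermodular in the variables $(D_j)$. We show that $\E[H]$ is weakly larger under $\kappa'$.

Let $\pi$ be the common marginal, so $\pi(a)=\sum_DDq(a,D)/\E[d]$. Put $\delta=\kappa'-\kappa$ and $\kappa_\tau=\kappa+\tau\delta$. Each $\kappa_\tau$ with $\tau\in[0,1]$ is monotone. The derivative of $\E_\tau[H]$ is a sum over potential links. In the term for a given link, the transition probability $\kappa_\tau(a,b)/\pi(a)$ on that link is replaced by $\delta(a,b)/\pi(a)$.

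Condition on $(a_o,D_o)$. The rows of $\delta$ sum to zero, so branches of the root numbered above $D_o$ contribute nothing. The first $D_o$ branches contribute equally. We may therefore keep only the links of the first branch, multiply by $\E[d]$, and draw the root from $Dq(a,D)/\E[d]$.

After this change the root's type has distribution $\pi$, and every $D_j$ has the same conditional distribution given $a_j$. Because $\kappa_\tau$ is symmetric, types can be generated outward from any link. So, apart from the factor $\E[d]$, the term for a link equals
$$\sum_{a,b}\delta(a,b)\,\E[H(U_a,V_b)].$$
Here $U_a$ and $V_b$ are the independent vectors of variables $D_j$ on the two sides of the link, generated outward from types $a$ and $b$.

The mixing $\kappa_\tau$ is monotone, and $D_j$ is stochastically nondecreasing in $a_j$ because $Dq(a,D)$ is log-supermodular. We can thus couple the $U_a$ to be nondecreasing in $a$, and independently couple the $V_b$ to be nondecreasing in $b$. Then $\E[H(U_a,V_b)]$ is supermodular in $(a,b)$, and each term is nonnegative.

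The centrality $C_K$ is a convergent sum of products of link weights, so it is complementary. Take $H=\psi(C_K)$ and let $K\to\infty$, using $C_K\le1/(1-\phi\overline D)$.

(ii) Taking $H=w_k$ shows that every expected walk count $\E[w_k]$ weakly rises. The count $\E[w_3]$ is the limit of $\frac1n\sum_{i,j}A_{ij}d_id_j$, so it rises strictly. Hence $\E[C']>\E[C]$.

Let $D_-$ and $D_+$ be the smallest and largest degrees with positive probability. Both $C$ and $C'$ lie between $1/(1-\phi D_-)$ and $1/(1-\phi D_+)$. With strictly positive mixing, there is for every $K$ a positive probability that all agents within distance $K$ have degree $D_-$, and likewise for $D_+$. So these two bounds are the essential infimum and supremum of both variables.

The slopes of a Lorenz curve at $0$ and $1$ are the essential infimum and supremum divided by the mean. Both slopes are strictly smaller for $C'$, which gives the crossing.
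\end{proof}

\begin{proof}[Proof of Proposition~\ref{cv}]
Let $G=(I-\phi A)^{-1}$ and $\mathbf x=\bc/\bar c_n$. Draw a pair $(i,j)$ with probability $G_{ij}/(n\bar c_n)$. Both marginals equal $\mathbf x/n$. By~(\ref{deriv}), $\phi\,\partial_\phi\mathbf x=G\mathbf x-(\one^{\top}G\mathbf x/n)\mathbf x$, and so
\begin{equation}\label{cov}
\phi\,\partial_\phi I_\psi=\bar c_n\operatorname{Cov}\big(\psi'(x_i),x_j\big).
\end{equation}
If $\psi'$ is affine and nondecreasing, this is nonnegative because $G$ is positive definite.

Suppose $\psi'$ is not affine. Then two finitely supported distributions $\alpha_1,\alpha_2$ on $(0,\infty)$ have the same mean but give different expectations to $\psi'$. Shifting one of them slightly, we can arrange that
\begin{equation}\label{opposite}
\int x\,d(\alpha_1-\alpha_2)\cdot\int\psi'(x)\,d(\alpha_1-\alpha_2)<0.
\end{equation}
Mixing both with the same point mass, in the same proportion, preserves~(\ref{opposite}). Placing that mass at $\frac12$ or $2$, we may assume $\frac12\int x^{-1}d(\alpha_1+\alpha_2)=1$.

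Form a population with two blocks, where a fraction $\alpha_b(x)/(2x)$ of all agents belong to block $b$ and have value $x$. The average value is one, and each block holds half of the total. Rounding these fractions and rescaling gives finite vectors $\mathbf x$ with mean one that approximate this population arbitrarily well.

For large $z$, let $\mathbf y_b$ equal $z\mathbf x-\one$ on block $b$ and zero elsewhere. Define
$$A=\sum_{b=1}^2\frac{\mathbf y_b\mathbf y_b^{\top}}{\one^{\top}\mathbf y_b+\|\mathbf y_b\|_2^2}.$$
This is a nonnegative symmetric matrix with $\lambda_1(A)<1$. At $\phi=1$ we have $G=I+\sum_b\mathbf y_b\mathbf y_b^{\top}/(\one^{\top}\mathbf y_b)$ and $\bc=z\mathbf x$. As $z$ grows and the rounding error vanishes, the distribution of $(x_i,x_j)$ approaches $\frac12(\alpha_1\otimes\alpha_1+\alpha_2\otimes\alpha_2)$. The covariance in~(\ref{cov}) then approaches one quarter of the product in~(\ref{opposite}), so it is eventually negative.
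\end{proof}

\section{Extensions}\label{ext}

This section allows centrality to be undefined on unlikely realizations. The cost is an error term and a factor of two in the range of peer effects.

\begin{proposition}\label{whp}
Suppose $N$ is fixed, the distribution of $A$ is unchanged by relabeling, and the weights $(A_{ij})_{i\le j}$ are themselves affiliated. Suppose $\lambda_1(A)\le\lambda$ with probability at least $1-\epsilon>0$. For $0<\phi<\phi'<1/(2\lambda)$, the Lorenz curves conditional on this event satisfy
$$L_{\phi'}(u)\le L_\phi(u)+\frac{\epsilon}{(1-\epsilon)(1-2\lambda\phi')}\qquad\text{for all }u.$$
\end{proposition}

\begin{proof}
We use the theorem of \citet{AD78}. If nonnegative functions on a finite distributive lattice satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Let $\mathcal E_1=\{\lambda_1\le\lambda\}$ and $\mathcal E_2=\{\lambda_1\le2\lambda\}$. If $A,A'\in\mathcal E_1$, then $A\wedge A'\in\mathcal E_1$. Also $A\vee A'\in\mathcal E_2$, because $A\vee A'\le A+A'$ entrywise. Define $W_k=h_0\cdots h_k$ and $W'_k=\rho_kW_k$ on $\mathcal E_2$ as in the proof of Theorem~\ref{thm1}. All the series in Lemma~\ref{loops} converge on $\mathcal E_2$, so~(\ref{lattice}) holds for pairs in $\mathcal E_1$.

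Let $\mu$ be the distribution of $A$, and let $F\in[0,1]$ be a nondecreasing function of $C(\phi)$. On the lattice of pairs $(k,A)$, the four functions
$$\mu FW1_{\mathcal E_1},\qquad\mu W'1_{\mathcal E_1},\qquad\mu FW'1_{\mathcal E_2},\qquad\mu W1_{\mathcal E_1}$$
satisfy the hypothesis. Both events are unchanged by relabeling, so summing over $k$ as before gives
$$\frac{\E[F\,C(\phi)1_{\mathcal E_1}]}{\E[C(\phi)1_{\mathcal E_1}]}\le\frac{\E[F\,C(\phi')1_{\mathcal E_2}]}{\E[C(\phi')1_{\mathcal E_1}]}.$$
Average centrality on $\mathcal E_2$ is at most $1/(1-2\lambda\phi')$. By symmetry, $\mathcal E_2\setminus\mathcal E_1$ therefore contributes at most $\epsilon/(1-2\lambda\phi')$ to the numerator on the right. The denominator is at least $1-\epsilon$. Applying~(\ref{lorenz}) completes the proof.
\end{proof}

\end{document}
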